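# A Short Proof of the Smoothness of Learning with Kernel Activation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel activation functions (KAFs) give each neuron of a network its own trainable nonlinearity. Cirillo, Scardapane, Van Vaerenbergh and Uncini proved that the loss of such a network is bounded, Lipschitz and smooth when its inputs and parameters are bounded. These are the properties required by the stability theory of stochastic gradient descent (SGD). This brief proves their theorem with one scalar estimate, applied once per layer. The proof is self-contained and computes no partial derivatives. It gives explicit constants and smaller exponents, and it needs no assumption on the dictionary. An example shows that the resulting growth per layer has the right order.

**Index Terms.** Kernel activation functions, smoothness, stability, stochastic gradient descent.

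## I. Introduction

One way to show that a neural network generalizes is to show that its training algorithm is stable. For SGD, the analysis of [3] expresses stability through the Lipschitz and smoothness constants of the loss, which must then be estimated for each architecture.

Cirillo et al. [1] did this for *Kafnets* [2], whose activations are trainable mixtures of Gaussians. They compute the first and second partial derivatives of three families of functions, with cases according to the parameters involved. They then run two inductions and pass to the loss through two lemmas of [4]. We know of no other proof of their theorem.

There are also general smoothness bounds for trainable affine maps alternating with fixed nonlinearities [5]–[7]. Using them here would mean recasting a Kafnet in that form and estimating the matrix or tensor norms of its blocks, in addition to proving those bounds. Trainable basis expansions with bounded derivatives are studied in [9], for two-layer Kolmogorov–Arnold networks.

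*Contributions of the paper.* We give a direct proof of the main theorem of [1], based on three simplifications.

1. We differentiate along a line in parameter space. This removes the case distinctions, the mixed derivatives and the lemmas of [4].
2. We use the fact that the derivatives of a Gaussian are bounded on the whole real line. In [1], the factor $s-d_k$ is bounded separately from the exponential that damps it, so the sizes of the pre-activations and of the dictionary must be tracked. Here neither enters the induction.
3. We run the induction on the arguments of the Gaussians, bounding their first and second derivatives by $M$ and $M^2$. Each layer then multiplies $M$ by a fixed factor.

The ingredients are known. The closest precedent is Daniely [5, Lemmas 9–10], who propagates bounds of the form $(M,M^2)$ through fixed activations with bounded derivatives. Differentiating a network along a line is standard; see, e.g., [8, Sec. 4.2]. Our contribution is to arrange these ideas so that only the scalar chain and product rules remain. No cited result is used in the proof.

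*Organization of the paper.* Sections II and III give the definitions and the model. Section IV states the theorem, and Section V contains its whole proof. Section VI tests the bounds on an example, and Section VII concludes.

## II. Preliminaries

All vector norms are Euclidean.

**Definition 1.** A differentiable function $\ell$ is *$L$-Lipschitz* and *$\beta$-smooth* on a set $\Omega$ if, for all $\mathbf w_1,\mathbf w_2\in\Omega$,

$$
|\ell(\mathbf w_1)-\ell(\mathbf w_2)|\le L\|\mathbf w_1-\mathbf w_2\|,\qquad
\|\nabla\ell(\mathbf w_1)-\nabla\ell(\mathbf w_2)\|\le\beta\|\mathbf w_1-\mathbf w_2\|.
$$

The motivation comes from [3, Theorem 3.12]. Suppose that the loss of every example takes values in $[0,1]$ and is $L$-Lipschitz and $\beta$-smooth. Then $T$ steps of SGD on $n$ examples, with non-increasing step sizes $\mu_t\le\eta/t$, are uniformly stable with constant at most

$$
\frac{1+1/(\beta\eta)}{n-1}\,(2\eta L^2)^{\frac1{\beta\eta+1}}\,T^{\frac{\beta\eta}{\beta\eta+1}}.
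$$

This constant also bounds the expected generalization gap. Applying the result to Kafnets, as proposed in [1], presupposes that the loss is rescaled and that the iterates stay in the set where the bounds hold. Our subject is the estimation of $L$ and $\beta$.

## III. Kernel activation functions

Consider a fully connected network with input $\mathbf x\in\mathbb R^m$ and $Q$ layers of widths $H_1,\dots,H_Q$. Fix $\gamma>0$ and a *dictionary* $d_1,\dots,d_D\in\mathbb R$.

**Definition 2** ([2])**.** The KAF of neuron $h$ in hidden layer $i$ is the map $s\mapsto\sum_{k=1}^D\alpha_{ihk}\,e^{-\gamma(s-d_k)^2}$.

Put $\varphi(s)=e^{-s^2}$. Let $G_{ij}$ be the pre-activation of neuron $j$ in layer $i$, and let $S_{ihk}$ denote the arguments of the Gaussians. The network is defined, for $1\le i<Q$, by

$$
G_{1j}=b_{1j}+\sum_{h=1}^mW_{1jh}x_h,\qquad S_{ihk}=\sqrt\gamma\,(G_{ih}-d_k),\tag{1}
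$$

$$
G_{i+1,j}=b_{i+1,j}+\sum_{h=1}^{H_i}\sum_{k=1}^DW_{i+1,j,h}\,\alpha_{ihk}\,\varphi(S_{ihk}).\tag{2}
$$

The vector $\mathbf w$ collects all weights, biases and mixing coefficients. The output is the softmax $p_j=e^{G_{Qj}}/\sum_he^{G_{Qh}}$, and the cross-entropy loss for the label $y$ is

$$
\ell(\mathbf w)=-\log p_y=\log\sum_{j=1}^{H_Q}e^{G_{Qj}}-G_{Qy}.\tag{3}
$$

## IV. Smoothness properties of Kafnets

We state the result here and prove it in the next section.

**Theorem 1** (*Smoothness of Kafnets*)**.** *Let $Q\ge2$ and $H=\max\{H_1,\dots,H_Q,D\}$. Suppose that $|x_h|\le a$ for all $h$, and let $\Omega$ be the box defined by*

$$
|W_{ijh}|\le W,\qquad|b_{ij}|\le b,\qquad|\alpha_{ihk}|\le\alpha.
$$

*Set*

$$
c=3(1+W)(1+\alpha),\qquad\rho=\max\{1,\,c\sqrt\gamma H^2\},
$$

$$
M_1=1+\sqrt\gamma\,(1+ma),\qquad\Lambda=cH^2M_1\,\rho^{Q-2}.
$$

*Then, for every dictionary and every label, $\ell$ is bounded, $L$-Lipschitz and $\beta$-smooth on $\Omega$, with*

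$$
L=2\Lambda,\qquad\beta=3\Lambda^2.\tag{4}
$$

*In particular, if $\gamma H^2\ge1$, then*

$$
L\in\mathcal O\big(\sqrt Q\,(\gamma H^4)^{Q-1}\big),\qquad\beta\in\mathcal O\big(Q\,(\gamma H^4)^{2(Q-1)}\big).\tag{5}
$$

The version with (5) is Theorem 3 of [1], which also assumes that the dictionary is sampled uniformly in $[-R,R]$ with $R\in\mathcal O(D)$. As in [1], the asymptotic variables are $H$ and $\gamma$, while $m,a,W,b,\alpha$ are constants. The bounds pass to the empirical risk by averaging.

The proof gives two refinements of (5). At each fixed depth, the exponents $Q-1$ and $2(Q-1)$ can be replaced by $Q/2$ and $Q$. Moreover, the constants hidden in (5) are independent of $Q$ as soon as $\gamma H^4\ge c^2$, and hence whenever $H\ge c$.

## V. Proof of the main theorem

### A. Notation and reduction to the last layer

By (2), $|G_{Qj}|\le b+W\alpha H^2$ on $\Omega$. Hence $0\le\ell\le\log H+2(b+W\alpha H^2)$, so the loss is bounded.

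Fix $\mathbf w\in\Omega$ and a unit vector $\mathbf v$. A prime denotes differentiation at $t=0$ along the line $\mathbf w+t\mathbf v$. All quantities in (1)–(3) are infinitely differentiable on the whole parameter space, and each parameter $z$ satisfies $|z'|\le1$ and $z''=0$.

It suffices to prove that

$$
|G_{Qj}'|\le\Lambda,\qquad|G_{Qj}''|\le\Lambda^2\qquad\text{for all }j.\tag{6}
$$

Indeed, differentiating (3) gives the familiar identities

$$
\ell'=\sum_jp_jG_{Qj}'-G_{Qy}',
$$

$$
\ell''=\sum_jp_jG_{Qj}''-G_{Qy}''+\Big[\sum_jp_j(G_{Qj}')^2-\Big(\sum_jp_jG_{Qj}'\Big)^2\Big].
$$

The bracket is a variance, so under (6) it lies in $[0,\Lambda^2]$. Thus

$$
|\mathbf v^\top\nabla\ell(\mathbf w)|=|\ell'|\le2\Lambda,\qquad|\mathbf v^\top\nabla^2\ell(\mathbf w)\,\mathbf v|=|\ell''|\le3\Lambda^2.
$$

Since $\mathbf v$ is arbitrary and the Hessian is symmetric, the gradient has norm at most $2\Lambda$ and the Hessian has operator norm at most $3\Lambda^2$ throughout $\Omega$. Integrating along segments of this convex set gives (4).

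### B. An intermediate result

**Lemma 1.** *Let $i<Q$ and $M\ge1$. If $|S_{ihk}'|\le M$ and $|S_{ihk}''|\le M^2$ for all $h,k$, then for all $j$,*

$$
|G_{i+1,j}'|\le cH^2M,\qquad|G_{i+1,j}''|\le cH^2M^2.
$$

*Proof.* The first two derivatives of $\varphi$ are $-2se^{-s^2}$ and $(4s^2-2)e^{-s^2}$. Their absolute values are at most $1$ and $2$ respectively, because $2|s|\le1+s^2\le e^{s^2}$ and $s^2e^{-s^2}\le1/e$.

Write a summand of (2) as $PE$, with $P=W_{i+1,j,h}\,\alpha_{ihk}$ and $E=\varphi(S_{ihk})$. The product and chain rules give

$$
|P|\le W\alpha,\qquad|P'|\le W+\alpha,\qquad|P''|\le2,
$$

$$
|E|\le1,\qquad|E'|\le M,\qquad|E''|\le2M^2+M^2.
$$

Since $M\ge1$, it follows that

$$
|(PE)'|\le(W+\alpha+W\alpha)\,M\le(c-1)M,
$$

$$
|(PE)''|\le\big(2+2(W+\alpha)+3W\alpha\big)M^2\le cM^2.
$$

There are at most $H^2$ summands. The bias adds at most $1\le H^2M$ to the first derivative and nothing to the second. ∎

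### C. Induction and asymptotic bounds

We claim that the hypothesis of Lemma 1 holds in every hidden layer $i$ with $M=M_i:=M_1\rho^{i-1}$. For $i=1$, (1) gives $|S_{1hk}'|\le\sqrt\gamma\,(1+ma)\le M_1$ and $S_{1hk}''=0$. If the claim holds for some $i<Q-1$, multiplying the conclusion of the lemma by $\sqrt\gamma$ gives

$$
|S_{i+1,h,k}'|\le\rho M_i=M_{i+1},\qquad|S_{i+1,h,k}''|\le\rho M_i^2\le M_{i+1}^2.
$$

This proves the claim. Applying the lemma with $i=Q-1$ yields (6), because $\Lambda=cH^2M_{Q-1}$ and $cH^2\ge1$. Hence (4) holds.

Finally, suppose that $\gamma H^2\ge1$ and put $K=\gamma H^4$, so that $K\ge H^2\ge1$. Then $\rho=c\sqrt K$ and $H^2M_1=H^2+(1+ma)\sqrt K\le(2+ma)K$. Therefore

$$
\Lambda\le(2+ma)\,c^{Q-1}K^{Q/2}=c\,(2+ma)\Big(\frac c{\sqrt K}\Big)^{Q-2}K^{Q-1}.
$$

The factor $(c/\sqrt K)^{Q-2}$ is at most $c^{Q-2}$, and it is at most $1$ when $K\ge c^2$. With (4), this proves (5) and both refinements. ∎

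## VI. Evaluation on an example

This section is not needed for the proof. It shows that the factor $\sqrt\gamma H^2$ per layer cannot be improved in general. The construction adapts an example given in [6] for fixed activations.

Assume $W,b,\alpha>0$ and $\gamma H^2\ge1$. Let all hidden widths and $D$ equal $H\ge2$, and take two classes with $y=2$. Let $u_1=-1,\dots,u_H=1$ be equally spaced, and set $d_k=u_k/\sqrt\gamma$ and $\alpha_{ihk}=\alpha u_k$. Since $1/\sqrt\gamma\le D$, this dictionary is admissible in [1] as well.

Every KAF is now the same odd function $A$. As $\sum_ku_k^2=\frac{H(H+1)}{3(H-1)}\ge H/3$, its slope at zero is

$$
2\alpha\sqrt\gamma\sum_ku_k^2e^{-u_k^2}\ge\frac{2\alpha\sqrt\gamma H}{3e}\ge\frac{\alpha\sqrt\gamma H}5.
$$

Set the first-layer weights and the weights into the second output to $0$, and all other weights to $W$. Set the first-layer biases to $t/\sqrt H$ and all other biases to $0$. This is a unit-speed line that stays in $\Omega$ for small $|t|$.

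Along this line $G_{Q2}=0$, while $g(t)=G_{Q1}$ is obtained by applying the map $s\mapsto WHA(s)$ to $t/\sqrt H$ a total of $Q-1$ times. In particular $g$ is odd. From $\ell=\log(1+e^g)$ we get $\ell'=g'/2$ and $\ell''=(g')^2/4$ at $t=0$. Any valid constants must therefore satisfy

$$
L\ge\frac{\sigma^{Q-1}}{2\sqrt H},\qquad\beta\ge\frac{\sigma^{2(Q-1)}}{4H},\qquad\text{where }\sigma=\frac{W\alpha}5\sqrt\gamma H^2.
$$

The growth factors $\sigma$ and $\rho$ differ only by a constant depending on $W$ and $\alpha$. The example also shows that some threshold on $K=\gamma H^4$ is needed for the constants in (5) to be independent of $Q$: if $\sqrt K<W\alpha/5$, then $\sigma>K$.

## VII. Conclusions and discussion

The smoothness theorem for Kafnets follows from one estimate on a single summand of (2), iterated through the layers. The position of the dictionary plays no role. The condition $\gamma H^2\ge1$ serves only to put the bounds in the form (5), since the constants in (4) are valid for all $\gamma>0$ and decrease as $\gamma$ decreases.

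The Gaussian entered only through bounds on $\varphi$ and its first two derivatives. After adjusting the constants, the same proof therefore covers every kernel $\varphi(\sqrt\gamma\,(s-d))$ with $\varphi\in C^2(\mathbb R)$ for which these three functions are bounded. This gives an extension to other kernels of the kind proposed as future work in [1].
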